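\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ball}{\texttt{Ball}_0}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Which Sensors Permit Sample-efficient Safe Learning? A Zero-Dynamics Dichotomy for Nonlinear Control with Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Which Sensors Permit Sample-efficient Safe Learning?}
\institute{}
\maketitle

\begin{abstract}
Regret guarantees for safe learning with control barrier functions usually assume that the controller sees the whole state. We determine which linear sensors suffice when some states are never measured. The system has a known linear part $A$, nondegenerate Gaussian noise, and an unknown Fourier-feature nonlinearity acting in a known subspace $\V\ne\{0\}$. The controller receives $Cx$ plus Gaussian noise. For every fixed $(A,\V,C)$, known noise covariances and feature bandwidth, we prove a dichotomy. If $(A,\V,C)$ has no zero dynamics, an oracle-based algorithm has $\Ot(\sqrt T)$ regret, polynomial in the number of features, the horizon and the parameter norm. It observes the cost of each episode and prolongs the episode by at most $\dim x$ steps. Given a calibrated initial model and a feasible barrier constraint with a noise margin, it is safe with high probability up to the calibration error. If $(A,\V,C)$ has zero dynamics, no learner has worst-case regret $T^\alpha$, $\alpha<1$, with a polynomial prefactor, even without safety constraints and with arbitrarily accurate calibration. Two further lower bounds show that observability of every candidate model is not enough, and that always enforcing the barrier constraint at the unperturbed sensor reading can itself prevent efficient learning.
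\keywords{Safe reinforcement learning \and Output feedback \and Zero dynamics.}
\end{abstract}

\section{Introduction}

A robot that improves its model while it operates has to collect informative data without leaving its safe set. Luo, Sun and Kapoor \cite{luo} showed that the two goals are compatible. They write the unknown dynamics as $W^\star\phi(x,u)$, with random Fourier features as the main example, and restrict the optimistic algorithm of \cite{kakade} to policies that satisfy a control barrier function (CBF) condition. From a model calibrated to accuracy $\epsilon$, they obtain $\Ot(\sqrt T)$ regret over $T$ episodes with barrier violations of order $\epsilon$. Later work replaces the barrier by a conservative prior policy \cite{wendl}, or obtains safety without a backup controller \cite{capone}. In all of these results the controller reads the state.

Robots seldom do. Encoders give positions but not velocities, and many internal states have no sensor. For known dynamics, a barrier condition can be made robust to estimation error \cite{dean}. Learning is harder. The unknown function is evaluated at points the learner never sees, an ordinary observer for those points would need the unknown function, and feedback makes the input depend on the sensor noise.

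Regret bounds under output feedback are available for linear systems \cite{lale,simchowitz}. Recent data-driven nonlinear designs \cite{jang,straesser} address regulation and stability rather than regret. General results on partially observable reinforcement learning require a stable inverse for the map from state distributions to observation distributions \cite{liu1,liu2}, or low-rank structure together with representations of value functions through future observations \cite{uehara}. Gaussian blur on a continuous state space has no stable inverse, and our model does not come with such representations. We are not aware of a published characterization of the sensors under which this model can be learned efficiently.

We show that the answer is a classical property from geometric control. Call a nonzero state \emph{concealable} if disturbances entering through the same channels as the nonlinearity can keep its noiseless output at zero forever. Efficient learning is possible in the worst case exactly when no state is concealable, that is, when there are no \emph{zero dynamics}.

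Our \textbf{main contributions} concern linear sensors, Gaussian noise and Fourier features of fixed bandwidth. 1) Without zero dynamics, we give an oracle-based algorithm with $\Ot(\sqrt T)$ regret when episode costs are observed, and $\Ot(T^{3/4})$ regret when they are not. It needs no stability or excitation assumption, and under calibration it has a safety guarantee of the same form as in \cite{luo} (Theorems~\ref{thm:safe} and~\ref{thm:regret}). 2) For \emph{every} triple $(A,\V,C)$ with zero dynamics and $\V\neq\{0\}$, we rule out all polynomial regret bounds (Theorem~\ref{thm:converse}). 3) We show that the difficulty can persist for arbitrarily small perturbations of an observable linear system, and that a barrier constraint without slack can create it even when every state has a sensor (Theorems~\ref{thm:observable} and~\ref{thm:filter}).

Several ingredients are borrowed. The algorithm is optimistic maximum likelihood \cite{liu1,liu2}, with about $\sqrt T$ forced experiments as in linear-quadratic control \cite{mania}. The analysis uses unbiased correction for Gaussian measurement error \cite{stefanski}, repeated measurements as instruments \cite{schennach}, the splitting of a Gaussian observation into independent copies \cite{leiner}, and weighted potential arguments modeled on \cite{he,woodruff}. Hiding a good action behind matched moments is familiar from latent-context problems \cite{kwon}. The main new steps are the cubic identification inequality of Proposition~\ref{prop:id} and the realization of such hidden actions by smooth dynamics, using a single concealed direction.

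\section{Preliminaries}

\subsection{Dynamical System and Sensors}

We consider a system with state $x_h\in\R^n$, input $u_h\in\mathcal U$ and reading $y_h\in\R^q$:
\begin{equation}\label{eq:sys}
\begin{gathered}
x_{h+1}=f_{W^\star}(x_h,u_h)+\varepsilon_h,\qquad y_h=Cx_h+v_h,\\
f_W(x,u)=Ax+\hat G(u)+W\phi(x,u).
\end{gathered}
\end{equation}
The noises $\varepsilon_h\sim\N(0,\Sigma)$ and $v_h\sim\N(0,\tau^2I)$ are independent, with $\sigma^2I\preceq\Sigma\preceq\bar\sigma^2I$ and $\sigma,\tau>0$. Everything except $W^\star$ is known, including $x_0$, and readings start at $y_1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{assumption}[Fourier features]\label{as:model}
For $i=1,\dots,r$,
\[
\phi_i(x,u)=\alpha_i(u)\cos\big(\omega_i^\top x+\vartheta_i(u)\big),\qquad |\omega_i|\le\Omega,\quad|\alpha_i(u)|\le r^{-1/2},
\]
where $\alpha_i,\vartheta_i$ are measurable. The matrix $W^\star$ lies in a known set $\Ball\subset\R^{n\times r}$. Every $W\in\Ball$ has $\|W\|_F\le B$ and has its columns in a known subspace $\V\subseteq\R^n$.
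\end{assumption}

This covers random Fourier features of $(x,u)$ and their control-affine versions. A known trigonometric term acting in $\V$, such as gravity on a pendulum, is included by fixing the corresponding columns in $\Ball$.

\subsection{Zero Dynamics}

\begin{definition}
The triple $(A,\V,C)$ has \emph{zero dynamics} if the recursion $x_{h+1}=Ax_h+d_h$ has a solution with $x_0\ne0$ such that $d_h\in\V$ and $Cx_h=0$ for all $h\ge0$.
\end{definition}

A triple without zero dynamics is also called \emph{strongly observable}. The next lemma is standard \cite[Ch.~7]{trentelman}.

\begin{lemma}\label{lem:zero}
If there are no zero dynamics, there are $j\le n$ and matrices $K_0,\dots,K_j$ such that $x_0=\sum_{i\le j}K_iCx_i$ along every solution with $d_h\in\V$. Otherwise there are $\bar v\ne0$ and a matrix $F$ with range in $\V$ such that $C(A+F)^i\bar v=0$ for all $i\ge0$.
\end{lemma}
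\begin{proof}
Let $\mathcal Z_i$ be the subspace of initial states from which $Cx_0,\dots,Cx_i$ can be made zero. These subspaces decrease and satisfy $\mathcal Z_{i+1}=\ker C\cap A^{-1}(\mathcal Z_i+\V)$, so they are constant from some $j\le n$ on. If $\mathcal Z_j=\{0\}$, there are no zero dynamics. Moreover $x_0$ vanishes on the kernel of the linear map $(x_0,d_0,\dots,d_{j-1})\mapsto(Cx_0,\dots,Cx_j)$, and so factors through it. If $\mathcal Z_j\ne\{0\}$, then $A\mathcal Z_j\subseteq\mathcal Z_j+\V$. Define $F$ on a basis of $\mathcal Z_j$ so that $A+F$ maps $\mathcal Z_j$ into itself, and extend it by zero. The choice $d_h=Fx_h$ exhibits zero dynamics.\qed
\end{proof}

Until Section~\ref{sec:results} we assume that there are no zero dynamics. Set $z_0=x_0$, and for $h\ge1$ set
\[
z_h=\sum_{i=0}^jK_i\Big(y_{h+i}-\sum_{l<i}CA^{i-1-l}\hat G(u_{h+l})\Big).
\]
By superposition, for all inputs and every $W^\star$,
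\begin{equation}\label{eq:z}
z_h=x_h+\zeta_h,\qquad \zeta_h=\sum_{i=0}^jK_i\Big(v_{h+i}+\sum_{l<i}CA^{i-1-l}\varepsilon_{h+l}\Big).
\end{equation}
Let $\nu^2=\|\Cov\zeta_h\|$. The estimate $z_h$ arrives $j$ steps late. Its error is correlated with $u_h$, with $x_{h+1}$ and with $\zeta_{h+1}$, so ridge regression on these estimates is biased in general.

\subsection{Control Barrier Functions with Estimated States}

The safe set is $\{x:h^s(x)\ge0\}$, where $h^s$ is $L$-Lipschitz and $h^s(x_0)\ge0$. A policy maps $(y_1,\dots,y_h)$ to $u_h$ for each $h$, and $\Pi$ is any given class of policies. For a model $W$, let $\hat x^W_h$ be obtained by propagating $z_{\max(h-j,0)}$ to time $h$ through $f_W$ with the applied inputs. This uses only readings up to time $h$. Given $\eta\in(0,1)$ and a margin $\kappa\ge0$, we impose the condition of \cite{luo} at this estimate:
\begin{equation}\label{eq:cbf}
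h^s\big(f_W(\hat x^W_h,u_h)\big)-\kappa\ \ge\ (1-\eta)\,h^s(\hat x_h^W).
\end{equation}
Let $\Pi_W$ consist of the policies in $\Pi$ that satisfy \eqref{eq:cbf} at every step for every sequence of readings, and let $\overline\Pi=\bigcup_{W\in\Ball}\Pi_W$. As in \cite{luo}, we assume feasibility: $\Pi_{W^\star}\ne\emptyset$. The constant barrier $h^s\equiv\kappa/\eta$ gives the unconstrained problem, in which $\Pi_W=\Pi$.

\subsection{Learning Objective}

Every episode starts at $x_0$. Its cost is $\sum_{h<H}c_h(x_h,u_h,x_{h+1})$, where the known functions $c_h$ take values in $[0,1]$. The episode then runs for $j$ further cost-free steps, so that $z_H$ can be formed. We write $\bar H=H+j$. Unless stated otherwise, the total cost is revealed when the episode ends.

Let $J^\pi(W)$ be the expected cost of $\pi$ under model $W$. For $T\ge2$ episodes,
\[
\Reg=\sum_{t=1}^T\sum_{h<H}c_h(x_h^t,u_h^t,x^t_{h+1})-T\min_{\pi\in\Pi_{W^\star}}J^\pi(W^\star).
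\]
The comparator knows $W^\star$, has the same sensors, and may use unlimited memory. We assume that the minima over policies are attained and can be selected measurably.

\section{Algorithm and Analysis}

\subsection{Calibrated Model and Safety Guarantee}

The following is the calibration assumption of \cite{luo}. We use it only for safety.

\begin{assumption}[Calibration]\label{as:cal}
$|(W-W^\star)\phi(x,u)|\le\epsilon$ for all $W\in\Ball$ and all $x,u$.
\end{assumption}

Our learner performs one kind of experiment. A \emph{probe at step $h$} runs a policy as usual, except that the policy is given $y_h+\xi$ in place of $y_h$, where $\xi\sim\N(0,(\tau^2/q)I)$. The learner records both $y_h$ and $\xi$. A probe at step $0$ changes nothing. The perturbation enters before the barrier condition is applied, so it acts like a slight increase in sensor noise.

\begin{theorem}[Safety]\label{thm:safe}
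Suppose that there are no zero dynamics and that Assumptions~\ref{as:model} and~\ref{as:cal} hold. For $\delta_s\in(0,1)$, put
\begin{gather*}
\Lambda=\max\{1,\|A\|+B\Omega\},\qquad \Lambda_j=1+2j\Lambda^{j+1},\\
\kappa_0=L\big(\Lambda_j\bar\sigma+3\Lambda^{j+1}\nu\big)\Big(\sqrt n+\sqrt{2\ln(2T\bar H/\delta_s)}\Big).
\end{gather*}
Let each episode run a policy from $\overline\Pi$ with at most one probe, both chosen before the episode. If $\kappa\ge\kappa_0$, then with probability at least $1-\delta_s$,
\[
h^s(x_h^t)\ge-\Lambda_jL\epsilon/\eta\qquad\text{for all }t\le T,\ h\le\bar H .
\]
If $\kappa\ge\kappa_0+\Lambda_jL\epsilon$, the right-hand side can be replaced by $0$.
\end{theorem}

The proof is in Appendix~\ref{app:safe}.

\subsection{Optimism-based Safe Learning with Sensor Probes}

The \emph{record} of an episode consists of the probed step and $\xi$ (if there is a probe), the readings, and the cost. Let $P^\pi_W$ be its law without a probe and $P_W^{\pi,h}$ its law with a probe at step $h$. Write $D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and define
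\begin{equation}\label{eq:scales}
\begin{gathered}
s^{-2}=\sigma^{-2}+\|C\|^2\tau^{-2},\qquad \varrho^2=3(1+q)\nu^2,\qquad \ell^2=81(s^2+\varrho^2)^4/s^6,\\
R=Be^{\Omega^2\ell^2/2}+\bar\sigma+(1+\|A\|)\varrho,\qquad N=H^{3/2}(nrR/\sigma)^3 .
\end{gathered}
\end{equation}

The key fact is that a probe exposes the model error at the hidden states and inputs of the \emph{unprobed} policy.

\begin{proposition}[Identification]\label{prop:id}
Suppose that there are no zero dynamics and that Assumption~\ref{as:model} holds. There is an absolute constant $c$ such that for every policy $\pi$, every $h<H$ and all $W,W^\circ\in\Ball$,
\[
\E^\pi_{W^\circ}\big|(W-W^\circ)\phi(x_h,u_h)\big|^3\le cR^3\,D^2\big(P_W^{\pi,h},P_{W^\circ}^{\pi,h}\big).
\]
This remains true if the cost is omitted from the record.
\end{proposition}

The proof is in Appendix~\ref{app:id}. The right-hand side is linear in $D^2$, so $\sqrt T$ probes reduce the mean cubed model error to order $T^{-1/2}$. Up to a remainder of this size, $J^\pi(W)$ is a quadratic polynomial in $W$. Such polynomials form a space of dimension $O(n^2r^2)$, and this part can be learned from the costs of ordinary episodes.

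Let $\Theta\subseteq\Ball$ be a maximal set whose points are more than $\rho_0=\sigma/(T^2\sqrt{\bar H})$ apart in Frobenius norm. Then $|\Theta|\le(1+2B/\rho_0)^{nr}$. Put $\beta=\ln(2T|\Theta|)$.

\begin{algorithm}[h]
\caption{Optimistic Safe Learning with Sensor Probes}\label{alg}
\begin{algorithmic}[1]
\Require policy class $\overline\Pi$, net $\Theta$, threshold $\beta$, probe rate $p\le1/2$
\For{$t=1,\dots,T$}
\State $\mathcal L_t(W)\gets$ log-likelihood under $W$ of the records of episodes $1,\dots,t-1$
\State $\Theta_t\gets\{W\in\Theta:\mathcal L_t(W)\ge\max_\Theta\mathcal L_t-\beta\}$
\State $(W_t,\pi_t)\gets\argmin_{W\in\Theta_t,\ \pi\in\overline\Pi}J^\pi(W)$
\State Run $\pi_t$; with probability $p$, probe at a uniform step in $\{0,\dots,H-1\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:regret}
Suppose that there are no zero dynamics, that Assumption~\ref{as:model} holds, and that $\Pi_{W^\star}\ne\emptyset$. Algorithm~\ref{alg} with $p=\min\{1/2,\sqrt{N/T}\}$ satisfies
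\[
\E[\Reg]\le\Ot\big(H\sqrt{NT}\big)=\Ot\Big(H^{7/4}(nrR/\sigma)^{3/2}\sqrt T\Big).
\]
If costs are never revealed, then $p=\min\{1/2,(N/T)^{1/4}\}$ gives $\E[\Reg]\le\Ot(HN^{1/4}T^{3/4})$. Here $\Ot$ hides absolute constants and logarithms of $T,n,r,H$ and $1+B/\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. Under Assumption~\ref{as:cal} and $\kappa\ge\kappa_0$, Theorem~\ref{thm:safe} applies to both versions of the algorithm.

The factor $e^{\Omega^2\ell^2/2}$ in $R$ does not depend on $r$, $H$, $B$ or $T$. It is at most $\sqrt e$ when $\Omega\le1/\ell$, but it can be very large otherwise, and we have not optimized it. The guarantee is statistical: likelihood evaluation and optimistic planning are treated as oracles.

\section{Results on the Limits of Learning}\label{sec:results}

In this section a learner may choose inputs by any randomized, history-dependent rule unless we say otherwise. It sees the cost of every episode.

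\begin{theorem}[Zero dynamics preclude polynomial regret]\label{thm:converse}
Let $(A,\V,C)$ have zero dynamics, with $\V\ne\{0\}$. Fix $\Sigma\succ0$, $\tau,\Omega,\epsilon>0$, any number $j\ge0$ of extra steps, and an integer $k\ge2$. For all large $T$ there is an unconstrained instance satisfying Assumptions~\ref{as:model} and~\ref{as:cal}, with $H=2$ and $r,B=O(T^{1/k})$, on which every learner has
\[
\max_{W^\star\in\Ball}\E[\Reg]\ge c\,T^{1-1/k}.
\]
The constant $c>0$ and the implied constants depend only on the fixed data.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The hard instance uses a known nominal nonlinearity, acting in $\V$, to conceal one direction of the state. The result is therefore a worst case over the nonlinearities that $(A,\V,C)$ allows.

\begin{corollary}[Dichotomy]
Fix $(A,\V,C)$ with $\V\ne\{0\}$, $\Sigma\succ0$ and $\tau,\Omega>0$. Consider all unconstrained instances satisfying Assumption~\ref{as:model}, and allow a fixed finite number of extra steps per episode. The following are equivalent.
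\begin{enumerate}
\item[(a)] $(A,\V,C)$ has no zero dynamics.
\item[(b)] Expected regret $\mathrm{poly}(r,H,B,\ln T)\sqrt T$ is achievable.
\item[(c)] Expected regret $\mathrm{poly}(r,H,B)\,T^\alpha$ is achievable for some $\alpha<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:regret} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. If (a) fails, then (c) would give regret $T^{\alpha+O(1/k)}$ on the instances of Theorem~\ref{thm:converse}, a contradiction for large $k$.\qed
\end{proof}

For example, if the nonlinearity may enter every state equation ($\V=\R^n$), condition (a) says that $C$ is injective. For generic triples with $q<n$, it holds exactly when $q>\dim\V$ \cite{davison}. Generically, one needs more sensors than uncertain channels.

\subsection*{Position Sensing}

Let $x$ consist of a position and a velocity, with
\begin{equation}\label{eq:di}
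A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.
\end{equation}
In the explicit Euler model a force changes only the velocity, so $\V=\{(0,d)\}$. There are no zero dynamics, and Theorems~\ref{thm:safe} and~\ref{thm:regret} apply with $j=1$. Velocity-dependent forces can thus be learned safely without a velocity sensor.

In the semi-implicit model the position is updated with the new velocity, so $\V=\{(d,d)\}$ and there are zero dynamics. Here the lower bound needs no nominal nonlinearity.

\begin{theorem}[Observability is not enough]\label{thm:observable}
Fix $k\ge2$. Take \eqref{eq:di} with positions in $\R^{2k+1}$, $\V=\{(d,d)\}$ and $\Sigma=\sigma^2I$. The conclusion of Theorem~\ref{thm:converse} holds with $\hat G=0$ and with $W\phi$ and its $x$-derivative tending to $0$ as $T\to\infty$, uniformly in $x$, $u$ and $W\in\Ball$.
\end{theorem}

For large $T$, the map $x\mapsto(Cx,Cf_W(x,u))$ is then bi-Lipschitz for every candidate model and every input. The proof is in Appendix~\ref{app:observable}.

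\subsection*{Enforcing the Barrier at the Unperturbed Reading}

With exact states, restricting the policy class does not affect the regret analysis \cite{luo}. With sensor noise, a barrier constraint can tie the input to the noise and so remove the information needed for learning.

\begin{theorem}[A barrier constraint can block learning]\label{thm:filter}
Fix $k\ge2$, $\sigma,\tau,\Omega,\epsilon>0$ and $\eta\in(0,1)$. For all large $T$ and every $\kappa\ge0$ there is a feasible instance satisfying Assumptions~\ref{as:model} and~\ref{as:cal}, with $n=H=2$, $C=I$, $\Sigma=\sigma^2I$, $j=0$, $r=O(T^{1/k})$ and $B=O((1+\kappa)T^{1/k})$, with the following property. Every learner whose inputs always satisfy \eqref{eq:cbf} at the unperturbed readings, for some $W\in\Ball$, has $\max_{W^\star\in\Ball}\E[\Reg]\ge cT^{1-1/k}$.
\end{theorem}

For $\kappa$ polylogarithmic in $T$, Algorithm~\ref{alg} has regret $T^{1/2+O(1/k)}$ on the same instance. The example, given in Appendix~\ref{app:filter}, uses a constraint with no slack. We make no such claim for strictly feasible constraints.

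\section{Conclusion}

For Fourier-feature models with linear sensors and Gaussian noise, worst-case sample efficiency is decided by the zero dynamics from the uncertain channels to the sensors. When there are none, occasionally perturbing one reading gives square-root regret together with a barrier guarantee. When there are some, no polynomial bound holds. Nonlinear sensors, computationally efficient algorithms, and a characterization for each fixed nominal model remain open.

\appendix
\section*{Appendix}

In Appendices~\ref{app:safe}--\ref{app:regret}, $c$ denotes an absolute constant that may change from line to line.

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

Let $b=\sqrt n+\sqrt{2\ln(2T\bar H/\delta_s)}$. A probe adds at most one term $K_i\xi$ to the controller's version of $\zeta_h$. Since $\tau^2K_iK_i^\top\preceq\Cov\zeta_h$, this at most doubles its covariance. By Gaussian concentration and a union bound, with probability at least $1-\delta_s$ all these errors have norm at most $\sqrt2\nu b$, and all $|\varepsilon_h|\le\bar\sigma b$. We work on this event.

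Consider an episode whose policy lies in $\Pi_W$. One propagation step multiplies the estimation error by at most $\Lambda$ and adds at most $\epsilon+\bar\sigma b$. Hence
\[
e_h:=|\hat x_h^W-x_h|\le\Lambda^j\big(\sqrt2\nu b+j(\epsilon+\bar\sigma b)\big).
\]
By \eqref{eq:cbf} and the Lipschitz bounds,
\begin{align*}
h^s(x_{h+1})&\ge h^s\big(f_W(\hat x^W_h,u_h)\big)-L(\Lambda e_h+\epsilon+\bar\sigma b)\\
&\ge(1-\eta)h^s(x_h)+\kappa-L(2\Lambda e_h+\epsilon+\bar\sigma b)\\
&\ge(1-\eta)h^s(x_h)+\kappa-\kappa_0-\Lambda_jL\epsilon .
\end{align*}
Both claims follow by induction from $h^s(x_0)\ge0$.\qed

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

For $\lambda\ge0$ let $\phi_i^{[\lambda]}=e^{\lambda|\omega_i|^2/2}\phi_i$. For a standard Gaussian vector $Z$ and $0\le\lambda'\le\lambda$,
\begin{equation}\label{eq:blur}
\E\,\phi^{[\lambda]}\big(x+\sqrt{\lambda-\lambda'}\,Z,u\big)=\phi^{[\lambda']}(x,u).
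\end{equation}
Put $g^{[\lambda]}=(W-W^\circ)\phi^{[\lambda]}$, $g=g^{[0]}$ and $\tilde g=g^{[\varrho^2]}$. Then $|g^{[\lambda]}|\le2R$ for $\lambda\le\ell^2$, and $\varrho\le\ell$.

\begin{lemma}\label{lem:hyper}
Let $X$ be Gaussian with covariance at least $s^2I$, and let $\zeta\sim\N(0,\varrho^2I)$ be independent of $X$. For every fixed $u$,
\[
\E|\tilde g(X+\zeta,u)|^4\le2R\,\E|g(X,u)|^3 .
\]
\end{lemma}
\begin{proof}
The law of $X$ is a mixture of laws $\N(m,s^2I)$, and both sides are linear in this law. So assume $X\sim\N(m,s^2I)$.

Let $F_\lambda(z)=g^{[\lambda]}(m+\sqrt{s^2+\lambda}\,z,u)$. Let $a_i$ be the squared Gaussian $L^2$ norm of the degree-$i$ Hermite component of $F_{\ell^2}$, and let $\Psi(w)=\sum_ia_iw^i$. By \eqref{eq:blur} and Mehler's formula, $F_\lambda$ is obtained from $F_{\ell^2}$ by multiplying the degree-$i$ component by $w_\lambda^{i/2}$, where $w_\lambda=(s^2+\lambda)/(s^2+\ell^2)$. In particular $\Psi(w_0)=\E|g(X,u)|^2$ and $\Psi(1)\le4R^2$.

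Gaussian hypercontractivity \cite{nelson} states that a scalar function $f$ with Hermite components $f_i$ satisfies $\|f\|_4^2\le\sum_i3^i\|f_i\|_2^2$. Apply it to each coordinate and use Minkowski's inequality. This gives $(\E|F_{\varrho^2}(Z)|^4)^{1/2}\le\Psi(3w_{\varrho^2})$. The choice of $\ell$ in \eqref{eq:scales} ensures $3w_{\varrho^2}\le w_0^{3/4}$, and H\"older's inequality gives $\Psi(w_0^{3/4})\le\Psi(w_0)^{3/4}\Psi(1)^{1/4}$. Therefore
\[
\E|\tilde g(X+\zeta,u)|^4\le2R\,\big(\E|g(X,u)|^2\big)^{3/2}\le2R\,\E|g(X,u)|^3.
\]
This proves the lemma.\qed
\end{proof}

Consider an episode probed at step $h\ge1$, with true parameter $W'\in\{W,W^\circ\}$. Write $x=x_h$ and $u=u_h$. Let $\mathcal F$ be generated by the states and readings before time $h$. The input $u$ is a function of $\mathcal F$ and $Cx+e$, where $e=v_h+\xi$.

\paragraph{Step 1: three independent views of the hidden state.}
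From the unperturbed readings in the record we can compute
\[
z_h=x+\zeta_h,\qquad z_{h+1}=f_{W'}(x,u)+\zeta',\qquad\text{where }\zeta'=\varepsilon_h+\zeta_{h+1}.
\]
By \eqref{eq:z}, the vector $(v_h,\xi,\zeta_h,\zeta')$ is centered Gaussian and independent of $(\mathcal F,x)$, and its law does not depend on $W'$. Also $\zeta'$ is independent of $e$, and $\Cov\zeta'\preceq(\bar\sigma^2+\nu^2)I$.

Since $\Cov(\zeta_h,v_h)=\tau^2K_0$, the vector $\zeta_h-qK_0\xi$ is uncorrelated with $e$. Its covariance is $\Cov\zeta_h+q\tau^2K_0K_0^\top\preceq(\varrho^2/3)I$. Adding independent Gaussian noise to $z_h-qK_0\xi$, we obtain $\bar z=x+\bar\zeta$ with $\Cov\bar\zeta=(\varrho^2/3)I$ and $\bar\zeta$ uncorrelated with $e$.

Draw independent $\gamma_1,\gamma_2,\gamma_3\sim\N(0,\varrho^2I)$, let $\bar\gamma$ be their average, and set
\[
z^{(i)}=\bar z+\gamma_i-\bar\gamma=:x+\zeta^{(i)},\qquad \Xi=3\varrho^{-2}\Cov(\zeta',\bar\zeta),\qquad\zeta''=\zeta'-\Xi\bar\zeta .
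\]
Each $\zeta^{(i)}$ is $\N(0,\varrho^2I)$. The five jointly Gaussian vectors $e,\zeta^{(1)},\zeta^{(2)},\zeta^{(3)},\zeta''$ are pairwise uncorrelated, hence independent. The last four are therefore independent of $(\mathcal F,x,u)$. Finally,
\[
z':=z_{h+1}+\Xi(z^{(1)}-\bar z)=f_{W'}(x,u)+\zeta''+\Xi\zeta^{(1)},
\]
where $\Cov\zeta''\preceq\Cov\zeta'$ and $\Cov(\Xi\zeta^{(1)})\preceq3\Cov\zeta'$.

The variables $u,z^{(1)},z^{(2)},z^{(3)},z'$ are computed from the record and auxiliary noise by a rule that does not involve $W'$. Appending this noise to the record leaves $D:=D(P^{\pi,h}_W,P^{\pi,h}_{W^\circ})$ unchanged.

\paragraph{Step 2: a test statistic.}
Define a residual $\rho$, an instrument $\iota$, and their inner product:
\begin{gather*}
\rho=Az^{(1)}+\hat G(u)+W\phi^{[\varrho^2]}(z^{(1)},u)-z',\\
\iota=|\tilde g(z^{(3)},u)|\;\tilde g(z^{(2)},u),\qquad S=\rho^\top\iota .
\end{gather*}
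Then $\rho=W\phi^{[\varrho^2]}(x+\zeta^{(1)},u)-W'\phi(x,u)+(A-\Xi)\zeta^{(1)}-\zeta''$. Given $(x,u,\iota)$, the mean of $\rho$ is $(W-W')\phi(x,u)$ by \eqref{eq:blur}, and its second moment in any unit direction is at most $cR^2$.

Let $\mathcal G$ be the expectation of $|g(x,u)|^3$ in the probed episode under $W^\circ$. By \eqref{eq:blur} and Jensen's inequality, $\E[\iota\mid x,u]$ equals $g(x,u)$ times a scalar that is at least $|g(x,u)|$. Hence
\begin{equation}\label{eq:S}
\E_WS=0,\qquad\E_{W^\circ}S\ge\mathcal G,\qquad\E_{W'}S^2\le cR^2\,\E_{W'}|\iota|^2 .
\end{equation}

Given $\mathcal F$ and $Cx+e$, the input is fixed and $x$ is Gaussian with covariance
\[
\Big(\Sigma^{-1}+\frac{C^\top C}{\tau^2(1+1/q)}\Big)^{-1}\succeq s^2I .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} now give
\begin{equation}\label{eq:iota}
\E_{W^\circ}|\iota|^2\le\E_{W^\circ}|\tilde g(z^{(2)},u)|^4\le2R\,\mathcal G,\qquad\text{and also}\quad|\iota|\le4R^2 .
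\end{equation}
For $h=0$ the pair $(x_0,u_0)$ is known. In that case \eqref{eq:S} and the bounds $\E_{W^\circ}|\iota|^2\le2R\mathcal G$ and $|\iota|\le4R^2$ hold directly, with $\rho=f_W(x_0,u_0)-z_1$ and $\iota=|g(x_0,u_0)|\,g(x_0,u_0)$.

\paragraph{Step 3: comparison with the Hellinger distance.}
Let $P,P^\circ$ be the densities of the augmented record under $W,W^\circ$. Since $P\le2P^\circ+2(\sqrt P-\sqrt{P^\circ})^2$, we have $\E_W|\iota|^2\le4R\mathcal G+32R^4D^2$. Factor $P^\circ-P$ as a difference of squares and apply Cauchy--Schwarz:
\begin{align*}
\mathcal G^2&\le(\E_{W^\circ}S-\E_WS)^2\le2D^2\big(\E_{W^\circ}S^2+\E_WS^2\big)\\
&\le cR^3D^2\mathcal G+cR^6D^4 .
\end{align*}
Solving this quadratic inequality gives $\mathcal G\le cR^3D^2$.

\paragraph{Step 4: removing the probe.}
The probe does not change the law of $(\mathcal F,x)$. It only replaces the law $\N(0,\tau^2I)$ of the reading error by $\N(0,(1+1/q)\tau^2I)$. The first density is at most $(1+1/q)^{q/2}<2$ times the second. So the unprobed expectation of $|g(x_h,u_h)|^3$ is at most $2\mathcal G$.\qed

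\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Choose $W^\circ\in\Theta$ with $\|W^\circ-W^\star\|_F\le\rho_0$. Since $|\phi|\le1$, the laws of the whole interaction under $W^\star$ and $W^\circ$ have relative entropy at most $T\bar H\rho_0^2/(2\sigma^2)=T^{-3}/2$. This holds both for the learner and for the comparator $\pi^\star$. By Pinsker's inequality, replacing $W^\star$ by $W^\circ$ changes either expected total cost by at most $H$. It therefore suffices to bound the regret under $W^\circ$ against the fixed policy $\pi^\star\in\overline\Pi$.

For $\Delta=W-W^\circ$, put
\[
\mathcal E(\pi,\Delta)=\E^\pi_{W^\circ}\sum_{h<H}|\Delta\phi(x_h,u_h)|^3,\qquad m(\Delta)=\Big(\frac{\Delta}{2B},\frac\Delta{2B}\otimes\frac\Delta{2B}\Big)\in\R^d,
\]
where $d=nr+(nr)^2$. Note that $|m(\Delta)|\le\sqrt2$.

\begin{lemma}[Second-order expansion]\label{lem:taylor}
For each $\pi$ there is $a(\pi)\in\R^d$, of norm at most $\mathrm{poly}(n,r,H,1+B/\sigma)$, such that for all $W\in\Ball$,
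\[
\Big|\frac{J^\pi(W)-J^\pi(W^\circ)}H-a(\pi)^\top m(\Delta)\Big|\le c\sqrt H\,\sigma^{-3}\mathcal E(\pi,\Delta).
\]
\end{lemma}
\begin{proof}
Work under $W^\circ$ and write $\phi_h=\phi(x_h,u_h)$. The likelihood ratio of the states and readings up to time $H$ is $e^X$, where $X=M-\mu^2/2$ and
\[
M=\sum_{h<H}(\Delta\phi_h)^\top\Sigma^{-1}\varepsilon_h,\qquad\mu^2=\sum_{h<H}(\Delta\phi_h)^\top\Sigma^{-1}\Delta\phi_h .
\]
Let $U=1+M+(M^2-\mu^2)/2$. Then $\E U=\E e^X=1$.

We claim that $U-e^X\le(|M|+\mu)^3$. If $\mu>1$, this follows from $U\le(1+|M|)^3$. If $\mu\le1$, then $|X|\le|M|+\mu$, and the inequality $e^X\ge1+X+X^2/2+X^3/6$ gives $U-e^X\le|M|\mu^2/2+|X|^3/6$. This proves the claim.

Viewing the $\varepsilon_h$ as Brownian increments, $M$ is a stochastic integral with quadratic variation $\mu^2$. The Burkholder--Davis--Gundy inequality gives $\E|M|^3\le c\,\E\mu^3$. Hence
\[
\E|e^X-U|=2\,\E(U-e^X)_+\le c\,\E\mu^3\le c\sqrt H\sigma^{-3}\mathcal E(\pi,\Delta).
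\]
Let $\bar c\in[0,1]$ be the episode cost divided by $H$. The normalized difference of values is $\E[\bar c(e^X-1)]$. The quantity $\E[\bar c(U-1)]$ is a polynomial of degree at most two in $\Delta$ without constant term, and we let $a(\pi)$ be its coefficient vector. The norm bound follows from $|\phi_h|\le1$.\qed
\end{proof}

\begin{lemma}[Two potential bounds]\label{lem:pot}
\begin{enumerate}
\item[(a)] Let $\nu_t$ be probability measures on the unit ball of $\R^r$ and let $\|\Delta_t\|_F\le2B$. If $\sum_{i<t}\int|\Delta_t\phi|^3d\nu_i\le\Gamma$ for all $t\le T$, then
\[
\sum_{t\le T}\int|\Delta_t\phi|^3d\nu_t\le c\,(r\ln(1+T))^{3/2}(\Gamma+B^3).
\]
\item[(b)] Let $a_t,m_t\in\R^d$ with $|a_t|\le\bar a$ and $|m_t|\le\sqrt2$. Suppose that $a_i^\top m_t=e_{ti}+e'_{ti}$ for $i<t$, where $\sum_{i<t}e_{ti}^2\le\beta'$ and $\sum_{i<t}|e'_{ti}|\le\Gamma'$, with $\beta'\ge2$ and $\Gamma'>0$. Put $d'=2d\ln(1+T\bar a^2)$. Then
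\[
\sum_{t\le T}\min\{1,|a_t^\top m_t|\}\le d'+3\sqrt{\beta'd'T}+3d'\Gamma'.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts use the determinant argument of \cite{abbasi}. If $V_1=I$ and $V_{t+1}=V_t+M_t$ with $M_t\succeq0$, then $\det V_{t+1}\ge(1+\tr(V_t^{-1}M_t))\det V_t$. Consequently
\begin{equation}\label{eq:det}
\sum_{t\le T}\min\{1,\tr(V_t^{-1}M_t)\}\le2\ln\det V_{T+1}.
\end{equation}
We write $|x|_V=(x^\top Vx)^{1/2}$.

(a) Take $w_t(\phi)=|\phi|_{V_t^{-1}}\le1$ and $M_t=\int w_t(\phi)\phi\phi^\top d\nu_t$. Then \eqref{eq:det} gives $\sum_t\int w_t^3d\nu_t\le r':=2r\ln(1+T)$. By H\"older's inequality,
\[
\tr(\Delta_tV_t\Delta_t^\top)=\|\Delta_t\|_F^2+\sum_{i<t}\int w_i|\Delta_t\phi|^2d\nu_i\le4B^2+(r')^{1/3}\Gamma^{2/3}.
\]
Now use $|\Delta_t\phi|^3\le\tr(\Delta_tV_t\Delta_t^\top)^{3/2}w_t(\phi)^3$, integrate against $\nu_t$, and sum over $t$.

(b) Take $\lambda_t=|a_t|_{V_t^{-1}}$, $\alpha=\sqrt{\beta'}/\Gamma'$, $w_t=\min\{1,\alpha/\lambda_t\}$ and $M_t=w_ta_ta_t^\top$. For $i<t$ we have $w_i|a_i^\top m_t|\le\alpha|m_t|_{V_t}$. Therefore
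\[
|m_t|_{V_t}^2=|m_t|^2+\sum_{i<t}w_i(a_i^\top m_t)(e_{ti}+e'_{ti})\le|m_t|_{V_t}\big(\sqrt2+\sqrt{\beta'}+\alpha\Gamma'\big),
\]
and so $|a_t^\top m_t|\le3\sqrt{\beta'}\lambda_t$. By \eqref{eq:det}, $\sum_t\min\{1,w_t\lambda_t^2\}\le d'$. Thus at most $d'$ rounds have $w_t\lambda_t^2>1$. Among the other rounds, those with $w_t=1$ have $\sum\lambda_t\le\sqrt{d'T}$, and those with $w_t<1$ have $\sum\lambda_t\le d'/\alpha$. Adding the three contributions proves the claim.\qed
\end{proof}

\paragraph{Confidence sets.}
The probed step is part of the record. So, given the past, the squared Hellinger distance between the laws of record $i$ under $W$ and $W^\circ$ is
\[
D_i^2(W)=(1-p)D^2(P_W^{\pi_i},P_{W^\circ}^{\pi_i})+\frac pH\sum_{h<H}D^2(P_W^{\pi_i,h},P_{W^\circ}^{\pi_i,h}).
\]
Let $Y_t(W)=\mathcal L_t(W)-\mathcal L_t(W^\circ)$. Under $W^\circ$, both $\exp Y_t(W)$ and $\exp\big(\frac12Y_t(W)+\frac12\sum_{i<t}D_i^2(W)\big)$ are nonnegative supermartingales starting at $1$. For the second, note that the square root of a likelihood ratio has mean $1-D^2/2$. By Ville's inequality and a union bound, with probability at least $1-1/T$ both stay below $e^\beta$ for all $W\in\Theta$. On this event,
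\begin{equation}\label{eq:mle}
W^\circ\in\Theta_t\qquad\text{and}\qquad\sum_{i<t}D_i^2(W_t)\le3\beta\qquad\text{for all }t\le T.
\end{equation}
The complement contributes at most $H$ to the expected regret, so assume \eqref{eq:mle}.

\paragraph{Cubed errors.}
Let $\Delta_t=W_t-W^\circ$. Proposition~\ref{prop:id} and \eqref{eq:mle} give
\begin{equation}\label{eq:in}
\sum_{i<t}\mathcal E(\pi_i,\Delta_t)\le cR^3H\beta/p .
\end{equation}
Apply Lemma~\ref{lem:pot}(a), with $\nu_t$ the law of $\phi(x_h,u_h)$ under $\pi_t$ and $W^\circ$ for a uniform $h<H$. Since $B\le R$,
\begin{equation}\label{eq:out}
\sum_{t\le T}\mathcal E(\pi_t,\Delta_t)\le\Ot\big(r^{3/2}R^3H\beta/p\big).
\end{equation}

\paragraph{Summing the regret.}
By optimism, $J^{\pi_t}(W_t)\le J^{\pi^\star}(W^\circ)$. The conditional expected regret of episode $t$ is therefore at most $pH+|J^{\pi_t}(W_t)-J^{\pi_t}(W^\circ)|$.

Put $e_{ti}=(J^{\pi_i}(W_t)-J^{\pi_i}(W^\circ))/H$. The cost is part of the record, and total variation distance is at most $D$. So \eqref{eq:mle} and $p\le1/2$ give $\sum_{i<t}e_{ti}^2\le6\beta$. By Lemma~\ref{lem:taylor} and \eqref{eq:in}, Lemma~\ref{lem:pot}(b) applies with
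\[
a_t=a(\pi_t),\quad m_t=m(\Delta_t),\quad\beta'=6\beta,\quad\Gamma'=cH^{3/2}(R/\sigma)^3\beta/p .
\]
Moreover $|e_{tt}|\le\min\{1,|a_t^\top m_t|\}+c\sqrt H\sigma^{-3}\mathcal E(\pi_t,\Delta_t)$. Using \eqref{eq:out}, $\beta=\Ot(nr)$ and $d'=\Ot(n^2r^2)$, we obtain
\[
\E[\Reg]\le H\cdot\Ot\big(pT+(nr)^{3/2}\sqrt T+N/p\big).
\]
If $T\ge4N$, the stated $p$ gives $\Ot(H\sqrt{NT})$. If $T<4N$, the trivial bound $HT$ suffices.

\paragraph{Unobserved costs.}
Inequalities \eqref{eq:mle}--\eqref{eq:out} remain valid when the record omits the cost. By Pinsker's and Jensen's inequalities,
\[
|e_{tt}|\le(\E\mu^3)^{1/3}\le\big(\sqrt H\sigma^{-3}\mathcal E(\pi_t,\Delta_t)\big)^{1/3}.
\]
With \eqref{eq:out} and H\"older's inequality, the regret is $H\cdot\Ot(pT+T^{2/3}(N/p)^{1/3})$. The stated $p$, or the trivial bound when $T<16N$, completes the proof.\qed

\section{Tools for the Lower Bounds}\label{app:tools}

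From here on, constants may depend on the fixed data but not on $T$, and $\Pi$ is the class of all policies. Let $Q=\lceil(4T)^{1/k}\rceil$. Candidate models are indexed by $w\in[Q]^k$, and each input contains a \emph{label} $b\in[Q]^k$. Define $a\in\{0,1\}^k$ by $a_i=\one\{b_i=w_i\}$. Then $b=w$ exactly when $a$ is the all-ones vector $\one$.

\begin{lemma}[Hidden label]\label{lem:needle}
Let the episode cost lie in $[0,1]$, and for each $w$ let some comparator policy always use the label $w$. Suppose that for each $w$ there is an \emph{ideal system} with the following properties.
\begin{enumerate}
\item[(i)] Under every control rule available to the learner, the records of one real and one ideal episode are within total variation distance $O(T^{-2})$.
\item[(ii)] In the ideal system, the data seen before $u_1$ do not depend on $w$. Given these data and $u_1$, the law of the remaining data depends on $w$ only through whether the label $b$ of $u_1$ equals $w$.
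\item[(iii)] The corresponding conditional expected cost is $c_*-\gamma\one\{b=w\}$, for constants $c_*$ and $\gamma>0$.
\end{enumerate}
Then every learner has $\E[\Reg]\ge\frac34\gamma T-O(1)$ for some $w$.
\end{lemma}
\begin{proof}
Passing to the ideal systems changes the law of the whole interaction by $O(T^{-1})$, and hence changes expected total costs by $O(1)$. Run the learner against the system that treats every label as wrong. It uses at most $T$ labels at step $1$, so some $w$ is used with probability at most $T/Q^k\le1/4$. The ideal interaction with this $w$ has the same law up to the first use of $w$. Its expected total cost is therefore at least $(c_*-\gamma/4)T$. The policy with constant label $w$ pays $(c_*-\gamma)T$.\qed
\end{proof}

A \emph{trigonometric sum of bandwidth $\Omega'$} is a finite real combination of functions $\cos(\omega^\top x+\vartheta)$ with $|\omega|\le\Omega'$.

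\begin{lemma}[Exact moments from one Gaussian]\label{lem:mom}
Let $X$ be a bounded random vector in $\R^m$ that has a density, let $Z\sim\N(0,1)$, and fix $K\ge2$ and $\Omega'>0$. There is $P:\R\to\R^m$, whose coordinates are trigonometric sums of bandwidth $\Omega'$, such that $P(0)=0$ and $P(Z)$ has the same joint moments as $X$ up to order $K$.
\end{lemma}
\begin{proof}
Let $M(x)$ be the vector of monomials of degrees $1,\dots,K$, and let $M_*=\E M(X)$. The point $M_*$ is interior to the convex hull of $M(\R^m)$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with mean zero under $X$, which is impossible because $X$ has a density.

Take a simplex around $M_*$ inside this convex hull. This gives points $x_1,\dots,x_l$, a radius $\rho>0$, and continuous probability weights $p_i(y)$ such that
\[
\sum_ip_i(y)M(x_i)=M_*+y\qquad\text{for }|y|\le\rho .
\]
Let $S_y$ be the step function equal to $x_i$ on consecutive intervals of Gaussian measure $p_i(y)$. The map $y\mapsto S_y$ is continuous into Gaussian $L^K$, and $\E M(S_y(Z))=M_*+y$.

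The functions $\cos(\omega z)-1$ and $\sin(\omega z)$ with $|\omega|\le\Omega'$ span a dense subspace of Gaussian $L^K$. Indeed, if $f$ in the dual space annihilates them, then the entire function $\omega\mapsto\E[f(Z)e^{i\omega Z}]$ is constant on an interval, hence constant. It is then zero by the Riemann--Lebesgue lemma, so $f=0$.

By compactness and a partition of unity, there is a continuous map $y\mapsto P_y$, with coordinates in this span, that is uniformly as close to $S_y$ in $L^K$ as we wish. We can thus arrange that $\E M(P_y(Z))=M_*+y+e(y)$, where $e$ is continuous and $|e(y)|\le\rho$. Brouwer's theorem gives $y$ with $y=-e(y)$. Take $P=P_y$.\qed
\end{proof}

Apply Lemma~\ref{lem:mom} with $K=2k^2$ to the vector $(X_1,\dots,X_k,X_1',\dots,X_k')$ with density $4^{-k}(1+X_1\cdots X_k)$ on $[-1,1]^{2k}$. Call the resulting functions $P_i,P_i'$, and put
\begin{equation}\label{eq:Fa}
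F_a(z)=\sum_{i=1}^k\big(a_iP_i(z)+(1-a_i)P'_i(z)\big),\qquad Y_a=\theta F_a(Z)+Z'.
\end{equation}
Here $\theta=T^{-1/k^2}$, and $Z,Z'$ are independent standard Gaussians.

\begin{lemma}\label{lem:Y}
For $a\ne\one$, the laws of $Y_a$ and $Y_0$ are within total variation distance $O(T^{-2})$. For large $T$ there is a set $\mathcal B$ with $\Pr(Y_0\in\mathcal B)-\Pr(Y_\one\in\mathcal B)\ge cT^{-1/k}$.
\end{lemma}
\begin{proof}
Up to order $K$, the moments of $F_a(Z)$ are those of $\sum_i(a_iX_i+(1-a_i)X_i')$. If $a\ne\one$, this sum omits some $X_i$, so it is a sum of $k$ independent uniform variables. If $a=\one$, its moments of order below $k$ are the same as for such a sum, and its $k$th moment is larger by $k!\,3^{-k}$.

Let $\varphi$ be the standard Gaussian density. Since $F_a$ is bounded, Taylor's theorem shows that the density of $Y_a$ is
\[
\sum_{l\le K}\frac{(-\theta)^l}{l!}\,\E[F_a(Z)^l]\,\varphi^{(l)}
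\]
up to an error $O(\theta^{K+1})$ in $L^1$. Both claims follow, because $\theta^{K}=T^{-2}$ and $\theta^k=T^{-1/k}$.\qed
\end{proof}

We also use the following \emph{interpolation fact}. Given finitely many distinct points of $\R^n$ and an order $m$, some trigonometric sum has any prescribed Taylor polynomials of order $m$ at these points. If not, a nontrivial combination of derivatives of point masses would annihilate every sinusoid and so have zero Fourier transform, which is impossible. A trigonometric sum has bounded derivatives, so its Taylor remainder bounds hold on all of $\R^n$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Take $\bar v$ and $F$ from Lemma~\ref{lem:zero}, and a nonzero $e\in\V$. Normalize so that $\bar v^\top\Sigma^{-1}\bar v=e^\top\Sigma^{-1}e=1$. Let $Z(x)=\bar v^\top\Sigma^{-1}x$, and choose $\Omega'$ in Lemma~\ref{lem:mom} with $\Omega'|\Sigma^{-1}\bar v|\le\Omega/2$.

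\paragraph{The instance.}
The features do not depend on time, so we let the state serve as a clock. Set $\bar x_0=0$ and $\bar x_{h+1}=A\bar x_h+t_he$, choosing the scalars $t_h$ successively so that $\bar x_0,\dots,\bar x_{\bar H}$ are distinct. Let $m=4k$. By the interpolation fact there are trigonometric sums $\Phi:\R^n\to\V$ and $\chi:\R^n\to\R$ such that, for $h<\bar H$,
\[
\Phi(\bar x_h+y)=t_he+Fy+O(|y|^{m+1}),\qquad\chi(\bar x_h+y)=\one\{h=1\}+O(|y|^{m+1}).
\]
Let $\delta=T^{-1/(2k)}$ and $x_0=0$. The input is a label $b$, and model $w$ is
\[
f_w(x,b)=Ax+\delta^{-1}\Phi(\delta x)+\theta\,\chi(\delta x)\,F_a\big(Z(x-\bar x_1/\delta)\big)\,e .
\]

For large $T$ all frequencies are at most $\Omega$. As features we take a fixed number of sinusoids, together with their products with the indicators $\one\{b_i=l\}$ for $i\le k$ and $l\le Q$, all scaled by $r^{-1/2}$. Thus $r=O(T^{1/k})$. Each model has $O(1)$ nonzero columns, all in $\V$ and of norm $O(\sqrt r/\delta)$, so $B=O(T^{1/k})$. Any two models differ uniformly by $O(\theta)$, which is at most $\epsilon$ for large $T$.

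\paragraph{Approximation.}
In the coordinates $\tilde x_h=x_h-\bar x_h/\delta$, consider the system
\begin{equation}\label{eq:ideal}
\tilde x_{h+1}=(A+F)\tilde x_h+\one\{h=1\}\,\theta F_a(Z(\tilde x_1))\,e+\varepsilon_h .
\end{equation}
Its drift differs from the real drift by $O(\delta^m|\tilde x_h|^{m+1})=O(T^{-2}|\tilde x_h|^{m+1})$. Under \eqref{eq:ideal}, the moments of $\tilde x_h$ are bounded uniformly in $T$ and in the control rule. The relative entropy between the two episodes is therefore $O(T^{-4})$, and their total variation distance is $O(T^{-2})$.

\paragraph{What the learner can see.}
In \eqref{eq:ideal}, write $\tilde x_1=\varepsilon_0=x^\perp+Z\bar v$, where $Z=Z(\varepsilon_0)\sim\N(0,1)$ is independent of $x^\perp$. Similarly write $\varepsilon_1=\varepsilon^\perp+Z'e$, where $Z'=e^\top\Sigma^{-1}\varepsilon_1$ is independent of $\varepsilon^\perp$. Then
\[
\tilde x_2-(A+F)\tilde x_1=\varepsilon^\perp+Y_a\,e .
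\]
Since $C(A+F)^i\bar v=0$ for all $i$, every reading is a function of $x^\perp$, $\varepsilon^\perp$, $Y_a$, the later process noises and the sensor noises. The reading $y_1$ involves only $x^\perp$ and $v_1$, so $u_1$ is independent of $(Z,Z')$.

Take $c_0=0$ and $c_1=\one\{e^\top\Sigma^{-1}(\tilde x_2-(A+F)\tilde x_1)\in\mathcal B\}$. In \eqref{eq:ideal} this cost equals $\one\{Y_a\in\mathcal B\}$. Define the ideal system by generating the readings and the cost in this way, but drawing $Y_a$ from the law of $Y_0$ whenever $a\ne\one$. By Lemma~\ref{lem:Y}, the hypotheses of Lemma~\ref{lem:needle} hold with $\gamma\ge cT^{-1/k}$.\qed

\section{Proof of Theorem~\ref{thm:observable}}\label{app:observable}

In this proof $\theta=T^{-1/(2k^2)}$ and $\delta=\theta^{1/3}$. The last coordinate serves as a clock. Let $\bar x_0$ have velocity $1$ in that coordinate and all other entries zero, and start at $x_0=\bar x_0/\delta$. The points $\bar x_h=A^h\bar x_0$ are distinct. The input is a label.

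Group the other velocity coordinates into planar blocks $V_i=(V_{i,1},V_{i,2})$, with indices modulo $k$. At step $1$, the vector $V=(V_1,\dots,V_k)$ is $\N(0,\sigma^2I)$ and independent of $y_1$ and of the other state coordinates.

\paragraph{The ideal system.}
Let $\mathcal R_a(V)$ rotate each block $V_i$ by the angle $a_i\theta V_{i+1,1}$. The ideal system applies the force $d=\mathcal R_a(V)-V$ at step $1$, and no force at other steps. The force enters as $(d,d)$, so the trajectory from step $2$ on is that of the linear system with $V$ replaced by $\mathcal R_a(V)$.

If some $a_i=0$, then $\mathcal R_a(V)\sim\N(0,\sigma^2I)$. To see this, reveal the blocks in the order $i,i-1,\dots$ around the cycle. Each new block is an isotropic Gaussian, rotated by an angle that depends only on blocks already revealed.

Let $\psi(x_2)$ be the product of the second coordinates of the $k$ velocity blocks of $x_2$. Its mean is $0$ when $a\ne\one$. When $a=\one$, its mean is
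\[
\E\prod_{i=1}^k\big(V_{i,1}\sin(\theta V_{i+1,1})+V_{i,2}\cos(\theta V_{i+1,1})\big)=\big(\theta\sigma^2e^{-\theta^2\sigma^2/2}\big)^k,
\]
because every term containing some $V_{i,2}$ has mean zero. The second moment of $\psi$ is bounded in both cases. By Cauchy--Schwarz, the two laws of these velocity blocks are at total variation distance $\gamma\ge c\theta^{2k}=cT^{-1/k}$. Let the cost be the indicator of a set that attains this distance and is less likely under $a=\one$. Conditions (ii) and (iii) of Lemma~\ref{lem:needle} then hold.

\paragraph{The real system.}
Expanding the rotation in $\theta$, block $i$ of the ideal force is
\[
a_i\sum_{l=1}^K\theta^lg_{il}(V)+O(\theta^{K+1}|V|^{K+2}),
\]
where $g_{il}$ is a homogeneous polynomial map of degree $l+1$. Regard $g_{il}$ as a function of $x$, and fix $m>K$. By the interpolation fact, there is a trigonometric sum $G_{il}$ that agrees with $g_{il}$ to order $m$ at $\bar x_1$ and vanishes to order $m$ at the other points $\bar x_h$, $h<\bar H$. Let block $i$ of the real force be
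\[
a_i\sum_{l=1}^K\theta^l\delta^{-l-1}G_{il}(\delta x)=a_i\sum_{l=1}^K\delta^{2l-1}G_{il}(\delta x).
\]
This is uniformly $O(\delta)$, has $x$-derivative $O(\delta^2)$, and has bandwidth $O(\delta)$. As in Appendix~\ref{app:converse}, Assumptions~\ref{as:model} and~\ref{as:cal} hold for large $T$, with $r,B=O(T^{1/k})$.

Choose $K$ and $m$ large, depending only on $k$. The real and ideal forces at step $h$ then differ by at most $T^{-2}$ times a fixed polynomial in $|x_h-\bar x_h/\delta|$. The relative entropy argument of Appendix~\ref{app:converse} gives condition (i), and Lemma~\ref{lem:needle} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

Write $x=(x',x'')$ and $y=(y',y'')$. Take $x_0=0$, $h^s(x)=x''$, $\V=\R^2$ and $A=\mathrm{diag}(0,1-\eta)$. The input is $u=(z,b)\in\R\times[Q]^k$. Let $\lambda=\sigma^2/(\sigma^2+\tau^2)$, $s_0^2=\lambda\tau^2$ and $\omega=\Omega/2$. Take $F_a$ and $\theta$ from \eqref{eq:Fa}, with $\Omega'=s_0\Omega$. Model $w$ has the two coordinates
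\begin{align*}
f'_w(x,u)&=\sigma\theta F_a\big((x'-z)/s_0\big),\\
f''_w(x,u)&=(1-\eta)x''+\kappa-T^{-2}\big[2-\cos(\omega(\lambda x'-z))-\cos(\sqrt2\,\omega(\lambda x'-z))\big].
\end{align*}
The bounds on $r$, $B$ and the calibration error follow as in Appendix~\ref{app:converse}.

Here $\hat x^W_0=0$ and $\hat x^W_1=y_1$. The bracket is nonnegative and, since $\sqrt2$ is irrational, vanishes only when $z=\lambda x'$. For every candidate model, \eqref{eq:cbf} is therefore equivalent to $z=0$ at step $0$ and $z=\lambda y_1'$ at step $1$. The label is unrestricted, so the instance is feasible and each constant label is available to the comparator.

Since $F_a(0)=0$, we have $x_1\sim\N((0,\kappa),\sigma^2I)$ for every $w$. The variable $Z=(x_1'-\lambda y_1')/s_0$ is then standard Gaussian and independent of $y_1$. Hence, given $y_1$ and $u_1$, the variable $x_2'/\sigma$ has the law of $Y_a$. Take the cost $\one\{x_2'/\sigma\in\mathcal B\}$.

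Define the ideal system by deleting the term of size $T^{-2}$ from the state update, and by drawing $x_2'/\sigma$ from the law of $Y_0$ whenever $a\ne\one$. Each change costs $O(T^{-2})$ in total variation. The second coordinate is now independent of the first and of $w$. Lemmas~\ref{lem:Y} and~\ref{lem:needle} give the result.\qed

\end{document}
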